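# A $P_*(\kappa)$-property over arbitrary proper cones and descent methods for nonmonotone linear cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** J.-S. Chen asked whether monotonicity can be weakened to a P-type property in his results on the second-order cone complementarity problem. On the nonnegative orthant, the standard weakening that preserves efficient solvability is the $P_*(\kappa)$-property. Its Cartesian extension to symmetric cones reduces to monotonicity on a single second-order or semidefinite cone. We introduce a $P_*(\kappa)$-property that agrees with the classical one on the orthant and, for $\kappa>0$, admits nonmonotone transformations on every proper cone of dimension at least two.

On a symmetric cone of rank $r$, a linear transformation has this property exactly when its scaled Newton directions satisfy the classical bound. From a strictly feasible point with gap $g_0$ and centrality defect $\delta_0$, a potential reduction method then reaches gap $\varepsilon$ in $O((1+\kappa)(\delta_0+\sqrt r\log(g_0/\varepsilon)))$ iterations. On an arbitrary proper cone we obtain a similar bound, polynomial in $\kappa$ and the barrier parameter, provided the transposed transformation has the property. Some finite $\kappa$ works for every globally uniquely solvable linear transformation on a single second-order cone, and for $X\mapsto AXA^T$ with $A$ positive definite. Finally, Chen's merit function has bounded level sets for strictly feasible nonlinear problems with the new property.

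**Key words:** complementarity problem, second-order cone, symmetric cone, $P_*(\kappa)$-property, merit function, potential reduction.

## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a proper cone, that is, a closed convex pointed cone with interior points, and let $\mathcal K^*$ be its dual. Given $F:\mathbb R^n\to\mathbb R^n$, the *cone complementarity problem* is to find $x$ such that
$$x\in\mathcal K,\qquad F(x)\in\mathcal K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
We call $x$ *feasible* if the first two conditions hold, and *strictly feasible* if they hold for the interiors of the cones. The *gap* at $x$ is $g(x):=\langle x,F(x)\rangle$. For $F(x)=Mx+q$ we write LCP$(M,q)$. The second-order cone complementarity problem (SOCCP) is the case
$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m},\qquad \mathcal K^k:=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{k-1}\mid \|\bar x\|\le x_1\}. \tag{2}$$

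For the SOCCP, Chen [1] studied the merit function
$$f(x):=\tfrac\alpha2\|(x\circ F(x))_+\|^2+\psi_{\rm FB}(x,F(x)),\qquad\alpha>0. \tag{3}$$
Here $x\circ y=(\langle x,y\rangle,\,x_1\bar y+y_1\bar x)$ in each block, $(\cdot)_+$ is the projection onto $\mathcal K$, and $\psi_{\rm FB}(x,y)=\frac12\|(x^2+y^2)^{1/2}-x-y\|^2$. He proved a global error bound for strongly monotone $F$, and boundedness of the level sets for monotone, strictly feasible problems. He left open the construction of a descent algorithm and the weakening of these assumptions to P-properties. Both topics belong to a larger question: which nonmonotone problems over a curved cone behave like monotone ones and can be solved efficiently?

On $\mathbb R^n_+$ the standard answer is due to Kojima, Megiddo, Noma and Yoshise [10]. A matrix $M$ is a $P_*(\kappa)$-matrix if
$$\langle u,v\rangle+4\kappa\sum_i\max\{0,u_iv_i\}\ge0\qquad\text{whenever }v=Mu. \tag{4}$$
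Interior-point methods then have iteration bounds of order $(1+\kappa)\sqrt n\log(1/\varepsilon)$.

For symmetric cones, the literature uses the *Cartesian* $P_*(\kappa)$-property [13], in which $u_iv_i$ is replaced by the inner product in the $i$th irreducible block. With only one block, this is monotonicity for every $\kappa$. The P-properties of [8, 18] and the uniform nonsingularity of [3] do allow nonmonotone mappings on one block, and there is a special method for uniquely solvable linear problems on one second-order cone [21, 23]. To our knowledge, however, the theory of [10] has had no nonmonotone counterpart on irreducible cones.

We obtain such a counterpart by describing the sum in (4) without coordinates. Define
$$\sigma(u,v):=\inf\big\{\langle x,y\rangle+\langle x',y'\rangle\ \big|\ x,x'\in\mathcal K,\ y,y'\in\mathcal K^*,\ x-x'=u,\ y-y'=v\big\}. \tag{5}$$
For $\kappa\ge0$, we say that $F$ has the **$P_*(\kappa)$-property** over $\mathcal K$ if
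$$\langle u,v\rangle+4\kappa\,\sigma(u,v)\ge0\qquad\text{whenever }u=\zeta-\xi,\ v=F(\zeta)-F(\xi). \tag{6}$$
The least such $\kappa$ is the *handicap* $\hat\kappa$, with $\hat\kappa=\infty$ if there is none. Our results are as follows.

- **Symmetric cones.** For linear $M$, property (6) is equivalent to the classical bound on scaled Newton directions, and it is invariant under transposition (Prop. 3.2). On second-order and semidefinite cones, $\sigma$ has a closed form (Prop. 3.3). From a strictly feasible point, a descent method that does not know $\kappa$ attains the iteration bound of [10], with the rank in place of $n$ (Prop. 5.1).
- **Arbitrary proper cones.** The property for $M$ means that the gap is approximately convex. Finite handicap of $M^T$ means that the linearized gap can always be reduced by a fixed fraction (Prop. 3.1). Under the latter condition and strict feasibility, a descent method has an iteration bound polynomial in $\kappa$ and the barrier parameter (Prop. 5.2).
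- **Nonlinear mappings.** Chen's level set theorem holds with (6) in place of monotonicity, and a uniform version of (6) gives a global error bound (Sec. 4).
- **Size of the class.** For $\kappa>0$ and $n\ge2$ the class always contains nonmonotone transformations. The handicap is finite for every globally uniquely solvable linear transformation on one second-order cone, and for $X\mapsto AXA^T$ with $A$ positive definite (Sec. 6).

As in [10], the iteration bounds refer to exact arithmetic and are polynomial in $\kappa$, not in $\log\kappa$. We claim no improvement on the orthant itself.

In what follows, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\mathrm{Aut}(\mathcal K)$ is the group of linear maps $G$ with $G\mathcal K=\mathcal K$. We put $M_G:=G^TMG$. The space $\mathcal S^r$ of real symmetric matrices carries the trace inner product, and $\mathcal S^r_+$ is its positive semidefinite cone. On $\mathcal K^n$ we use $J:=\mathrm{diag}(1,-1,\dots,-1)$ and $[u,w]:=\langle u,Jw\rangle$. For self-dual $\mathcal K$ we write $x_-:=(-x)_+$, so that $x=x_+-x_-$ and $\langle x_+,x_-\rangle=0$.

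## 2 Preliminaries

This section collects the known results that we use. Let $B$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $\mathcal K$. Such a barrier always exists with $1\le\vartheta=O(n)$, and $B_*(y):=\sup_x\{-\langle x,y\rangle-B(x)\}$ is a barrier of the same kind for $\mathcal K^*$ [16]. Put $\|h\|_x:=\langle\nabla^2B(x)h,h\rangle^{1/2}$, and define $\|\cdot\|_y$ from $B_*$ in the same way.

**Lemma 2.1** ([16, Ch. 2]). *Let $x\in\operatorname{int}\mathcal K$ and $y\in\operatorname{int}\mathcal K^*$.*

*(a) We have $\langle\nabla B(x),x\rangle=-\vartheta$. If $\|h\|_x\le1$, then $x\pm h\in\mathcal K$ and $-\nabla B(x)\pm\nabla^2B(x)h\in\mathcal K^*$.*

*(b) If $\|h\|_x\le\frac12$, then $x+h\in\operatorname{int}\mathcal K$ and $B(x+h)\le B(x)+\langle\nabla B(x),h\rangle+\|h\|_x^2$.*

*(c) $\delta(x,y):=B(x)+B_*(y)+\vartheta\log(\langle x,y\rangle/\vartheta)+\vartheta\ge0$.*

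*Parts (a) and (b) also hold for $B_*$, with the two cones interchanged.*

A *symmetric cone* is a self-dual homogeneous cone. It is the cone of squares of a Euclidean Jordan algebra of some rank $r$. We normalize the product so that primitive idempotents have norm one. On a second-order cone this changes the product in (3) by a constant factor; Sec. 4 uses the product in (3).

**Lemma 2.2** ([5, 6, 17]). *Let $\mathcal K$ be a symmetric cone.*

*(a) For $x,y\in\operatorname{int}\mathcal K$ there is a self-adjoint $G\in\mathrm{Aut}(\mathcal K)$, the Nesterov–Todd scaling, with $G^{-1}x=Gy$. It multiplies the Jordan determinant by a positive constant.*

*(b) For $B=-\log\det$ we have $\vartheta=r$, $B_*=B-r$, $\nabla B(z)=-z^{-1}$ and $\|h\|_z\le\|h\|/\lambda_{\min}(z)$.*

*(c) The map $L_h:u\mapsto h\circ u$ is self-adjoint, and $\exp(L_h)\in\mathrm{Aut}(\mathcal K)$.*

*(d) The automorphisms of $\mathcal S^r_+$ are the maps $X\mapsto RXR^T$ with $R$ invertible. Every automorphism of $\mathcal K^n$ satisfies $G^TJG=GJG^T=cJ$ for some $c>0$.*

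**Lemma 2.3** ([2]; see [1, Lemma 2.4]). *For the cone (2), $\|x_-\|^2+\|y_-\|^2\le4\psi_{\rm FB}(x,y)$.*

The last lemma is needed only in Sec. 6.

**Lemma 2.4.** *(a)* ([15]) *Let $s$ and $a$ be real quadratic forms, with $a$ indefinite. If $s(u)\ge0$ whenever $a(u)=0$, then $s+\gamma a\ge0$ everywhere for some $\gamma\in\mathbb R$.*

*(b)* ([4]) *Let $A$ be a square matrix with complex numerical range $W(A)$, and let $C(z)=(c_{ij}(z))$ be a matrix of rational functions without poles in $W(A)$. Then the block matrix $(c_{ij}(A))$ has norm at most $(1+\sqrt2)\max_{z\in W(A)}\|C(z)\|$.*

## 3 The $P_*(\kappa)$-property and its characterizations

We call two pairs $(x,y),(x',y')$ as in (5) a *splitting* of $(u,v)$. Splittings exist because both cones have interior points. Every splitting satisfies
$$\langle u,v\rangle=\big(\langle x,y\rangle+\langle x',y'\rangle\big)-\big(\langle x,y'\rangle+\langle x',y\rangle\big). \tag{7}$$
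Hence the inequality in (6) holds if and only if
$$\langle x,y'\rangle+\langle x',y\rangle\le(1+4\kappa)\big(\langle x,y\rangle+\langle x',y'\rangle\big)\quad\text{for every splitting of }(u,v). \tag{8}$$
On the orthant, estimates of this form are familiar consequences of (4); see [10].

**Lemma 3.1.** *Let $\mathcal K$ be a proper cone.*

*(a) $\sigma(u,v)\ge\max\{0,\langle u,v\rangle\}$, with equality if $\mathcal K=\mathbb R_+$. Moreover, $\sigma$ is additive over Cartesian products.*

*(b) $\sigma(G^{-1}u,G^Tv)=\sigma(u,v)$ for every $G\in\mathrm{Aut}(\mathcal K)$.*

*(c) The function $\nu(u,v):=2\sigma(u,v)-\langle u,v\rangle$ satisfies*
$$\nu(u,v)=\inf\{\langle p,p^*\rangle\mid p\pm u\in\mathcal K,\ p^*\pm v\in\mathcal K^*\}. \tag{9}$$

*Proof.* (a) The inequality follows from (7). On $\mathbb R_+$, the splitting into positive and negative parts attains it. Additivity is clear from (5).

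(b) The map $(x,y)\mapsto(G^{-1}x,G^Ty)$ is a linear bijection of $\mathcal K\times\mathcal K^*$ that preserves $\langle x,y\rangle$.

(c) Put $p=x+x'$ and $p^*=y+y'$. Then $2(\langle x,y\rangle+\langle x',y'\rangle)=\langle p,p^*\rangle+\langle u,v\rangle$. □

By part (a), property (6) coincides with (4) on the orthant. On a product of cones it is implied by the Cartesian $P_*(\kappa)$-property with the same $\kappa$. For $\kappa=0$ it is monotonicity.

We next explain what the property means for LCP$(M,q)$. Write $y=Mx+q$, so that $\nabla g(x)=y+M^Tx$.

**Lemma 3.2.** *Suppose that $M^T$ has the $P_*(\kappa)$-property. If $x$ is feasible and $\nabla g(x)=b+M^Ta$ with $a\in\mathcal K$ and $b\in\mathcal K^*$, then*
$$g(x)\le(1+4\kappa)\big(\langle x,b\rangle+\langle a,y\rangle\big).$$

*Proof.* Since $b-y=M^T(x-a)$, we may apply (8) to the pairs $(x,b)$ and $(a,y)$. Its left side is $\langle x,y\rangle+\langle a,b\rangle\ge g(x)$. □

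**Proposition 3.1.** *Let $\mathcal K$ be a proper cone and $M$ a linear transformation. For LCP$(M,q)$ put $\gamma(x):=\sup\{\langle\nabla g(x),x-x'\rangle\mid x'\text{ feasible}\}$.*

*(a) $M$ has the $P_*(\kappa)$-property if and only if, for all $q$ and all feasible $x,x'$,*
$$g\Big(\frac{x+x'}2\Big)\le(1+2\kappa)\,\frac{g(x)+g(x')}2 .$$
*In this case the solution set is convex for every $q$.*

*(b) If $M^T$ has the $P_*(\kappa)$-property, then $g(x)\le(1+4\kappa)\gamma(x)$ for all $q$ and all strictly feasible $x$. Conversely, if $g(x)\le C\gamma(x)$ for all such $q$ and $x$, where $C\ge1$, then $1+4\hat\kappa(M^T)\le2C$.*

*Proof.* (a) A splitting of $(u,Mu)$ is the same as two feasible points $x,x'$ with difference $u$ for the problem with $q=y-Mx$. Also,
$$4g\Big(\frac{x+x'}2\Big)=g(x)+g(x')+\langle x,y'\rangle+\langle x',y\rangle.$$
So the stated inequality is (8). The solution set is then closed and contains midpoints, hence is convex.

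(b) For feasible $x'$ we have $\langle\nabla g(x),x-x'\rangle=2g(x)-\langle x',y\rangle-\langle x,y'\rangle\le2g(x)$. Thus $\gamma(x)$ is finite. By strict feasibility and conic duality, there are $a\in\mathcal K$ and $b\in\mathcal K^*$ with $\nabla g(x)=b+M^Ta$ and $\gamma(x)=\langle x,b\rangle+\langle a,y\rangle$. Lemma 3.2 gives the first assertion.

For the converse, let $(x,b),(a,y)\in\mathcal K\times\mathcal K^*$ satisfy $b-y=M^T(x-a)$. By adding the same small interior pair to both and passing to the limit, we may assume that all four vectors are interior. Take $q=y-Mx$. For every feasible $x'$,
$$\langle\nabla g(x),x-x'\rangle=\langle b,x-x'\rangle+\langle a,y-y'\rangle\le\langle x,b\rangle+\langle a,y\rangle .$$
Hence $\langle x,y\rangle\le C(\langle x,b\rangle+\langle a,y\rangle)$. Interchanging the two pairs gives the same bound for $\langle a,b\rangle$. The sum of these bounds is (8) for $M^T$ with $1+4\kappa=2C$. □

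On symmetric cones the conditions on $M$ and $M^T$ coincide. This follows from a formula that links (5) with the scalings used by interior-point methods.

**Proposition 3.2.** *Let $\mathcal K$ be a symmetric cone. Then*
$$\sigma(u,v)=\tfrac14\inf_{G\in\mathrm{Aut}(\mathcal K)}\|G^{-1}u+G^Tv\|^2. \tag{10}$$
*For a linear transformation $M$, the following are equivalent.*

*(a) $M$ has the $P_*(\kappa)$-property.*

*(b) $\|d\|^2+\|M_Gd\|^2\le(1+2\kappa)\|d+M_Gd\|^2$ for all $d$ and all $G\in\mathrm{Aut}(\mathcal K)$.*

*(c) For all $G\in\mathrm{Aut}(\mathcal K)$, the map $I+M_G$ is invertible and $\|(I-M_G)(I+M_G)^{-1}\|^2\le1+4\kappa$.*

*(d) $M^T$ has the $P_*(\kappa)$-property.*

*Proof.* Formula (10) is equivalent to
$$\nu(u,v)=\tfrac12\inf_G\big(\|G^{-1}u\|^2+\|G^Tv\|^2\big). \tag{11}$$
In (9) choose $p=u_++u_-$ and $p^*=v_++v_-$. Since $\|p\|=\|u\|$ and $\|p^*\|=\|v\|$, we get $\nu(u,v)\le\frac12(\|u\|^2+\|v\|^2)$. Together with Lemma 3.1(b), this proves "$\le$" in (11).

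Conversely, the infimum in (9) is unchanged if $p$ and $p^*$ are required to be interior. For such points, Lemma 2.2(a) gives $G$ with $G^{-1}p=G^Tp^*=:z$. Both vectors $z\pm G^{-1}u$ lie in $\mathcal K$. Their inner product is therefore nonnegative, which means $\|G^{-1}u\|\le\|z\|$. Likewise $\|G^Tv\|\le\|z\|$. Since $\|z\|^2=\langle p,p^*\rangle$, we obtain "$\ge$".

Now substitute $u=Gd$. By (10), statement (a) says that
$$\langle d,M_Gd\rangle+\kappa\|d+M_Gd\|^2\ge0\qquad\text{for all }d\text{ and }G.$$
This rearranges to (b). It also rearranges to $\|d-M_Gd\|^2\le(1+4\kappa)\|d+M_Gd\|^2$, which is equivalent to (c). Finally, replacing $M$ by $M^T$ transposes the operators in (c), so (c) is equivalent to (d). □

Inequality (b) is the estimate on Newton directions that underlies the analysis in [10]. Thus (6) defines the largest class for which this estimate holds in every scaling. On the orthant, invariance of the handicap under transposition is due to Väliaho [20], and a description of the handicap through diagonal scalings appears in [14].

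We now evaluate $\sigma$ on the two main cones. The proof minimizes a norm over a group orbit, in the manner of Kempf and Ness [9].

**Proposition 3.3.** *(a) For $\mathcal K=\mathcal S^r_+$, let $\lambda_1,\dots,\lambda_r\in\mathbb C$ be the eigenvalues of $UV$. Then*
$$\sigma(U,V)=\tfrac12\sum_{i=1}^r\big(|\lambda_i|+\operatorname{Re}\lambda_i\big).$$

*(b) For $\mathcal K=\mathcal K^n$ with $n\ge2$, put $s=\langle u,v\rangle$ and $D=[u,u][v,v]$. Then $\sigma=\frac12(s+\nu)$, where*
$$\nu(u,v)^2=\max\{s^2,\ D,\ s^2-D\}. \tag{12}$$

*Proof.* Let $\mathcal O$ be the closure of $\{(G^{-1}u,G^Tv)\mid G\in\mathrm{Aut}(\mathcal K)\}$. This set is invariant under the group. Let $(w,z)$ minimize $\|w\|^2+\|z\|^2$ on $\mathcal O$. Differentiating along $G=\exp(tL_h)$ at $t=0$ gives $\langle h,w^2-z^2\rangle=0$ for all $h$. Hence $w^2=z^2$, and (11) yields $\nu(u,v)=\|w\|^2=\|z\|^2$. By Lemma 2.2(d) and continuity, the quantities $\lambda_i$, $s$ and $D$ are constant on $\mathcal O$. We may therefore compute them at $(w,z)$.

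(a) From $W^2=Z^2$ we get $(WZ)^T(WZ)=W^4=(WZ)(WZ)^T$. Thus $WZ$ is normal, and the moduli of its eigenvalues are the eigenvalues of $W^2$. So $\nu=\sum_i|\lambda_i|$, while $\langle U,V\rangle=\sum_i\operatorname{Re}\lambda_i$.

(b) The equation $w^2=z^2$ says that $\|w\|=\|z\|$ and $w_1\bar w=z_1\bar z$. This leaves three cases.

Case (1): $z=\pm w$. Then $0\le D\le s^2=\|w\|^4$.

Case (2): $\bar w\ne0$ and $z=\pm(\|\bar w\|,\,w_1\bar w/\|\bar w\|)$. Then $D=-[w,w]^2\le0$ and $s^2-D=\|w\|^4$.

Case (3): $w_1\bar w=z_1\bar z=0$. Then $s^2\le|D|=\|w\|^4$, and $s=0$ if $D<0$.

In each case the maximum in (12) equals $\|w\|^4$. □

## 4 Error bound and bounded level sets

In this section $F$ may be nonlinear. The following lemma connects the Jordan product in (3) with splittings.

**Lemma 4.1.** *For all $x,y\in\mathbb R^n$ and $\mathcal K=\mathcal K^n$,*
$$\langle x_+,y_+\rangle\le2\sqrt2\,\|(x\circ y)_+\|+8\|x_-\|\|y_-\|.$$

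*Proof.* Case (1): $x$ or $y$ lies in $-\mathcal K$. Then the left side is zero.

Case (2): $x$ or $y$ lies in $\mathcal K$, say $x$. Let $c$ be the sum of the spectral vectors of $y$ that belong to positive spectral values. Then $c\in\mathcal K$, $\|c\|\le1$ and $y\circ c=y_+$. Hence $\langle x,y_+\rangle=\langle x\circ y,c\rangle\le\|(x\circ y)_+\|$.

Case (3): $|x_1|<\|\bar x\|$ and $|y_1|<\|\bar y\|$. Put
$$a=(\|\bar x\|+x_1)(\|\bar y\|+y_1),\qquad b=(\|\bar x\|-x_1)(\|\bar y\|-y_1)=2\|x_-\|\|y_-\|,$$
$$P=\|\bar x\|\|\bar y\|+\langle\bar x,\bar y\rangle,\qquad Q=\|\bar x\|\|\bar y\|-\langle\bar x,\bar y\rangle,\qquad C=\sqrt2\,\|(x\circ y)_+\|.$$
Since $x_+=\frac12(\|\bar x\|+x_1)(1,\bar x/\|\bar x\|)$, and similarly for $y_+$,
$$\langle x_+,y_+\rangle=\frac{aP}{4\|\bar x\|\|\bar y\|}\le\min\{P,a/2\}.$$
If $a\le4C$, we are done. Assume that $a>4C$. Direct expansion gives
$$\langle x,y\rangle=\tfrac12(a+b)-Q,\qquad [x\circ y,x\circ y]=ab-PQ .$$
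The larger spectral value of $x\circ y$ is at most $C$, so $(C,0)-x\circ y\in\mathcal K$. The first coordinate of this vector is nonnegative, which gives $Q\ge a/2-C>a/4$. The form $[\cdot,\cdot]$ is also nonnegative at this vector, which gives
$$PQ\le C^2-C(a+b)+2CQ+ab\le2CQ+4bQ .$$
Thus $P\le2C+4b$, as required. □

Let $\mathcal K$ be as in (2) and let $y=F(x)$. Summing Lemma 4.1 over the blocks and using Lemma 2.3, we obtain
$$\|x_-\|^2+\|y_-\|^2\le4f(x),\qquad \langle x_+,y_+\rangle\le4\sqrt{m/\alpha}\,f(x)^{1/2}+16f(x). \tag{13}$$

**Proposition 4.1.** *Suppose that the SOCCP has a solution $x^*$ and that, for some $\rho>0$,*
$$\sigma(\zeta-\xi,F(\zeta)-F(\xi))\ge\rho\|\zeta-\xi\|^2\qquad\text{for all }\zeta,\xi. \tag{14}$$
*Then there is $\tau>0$ such that $\tau\|x-x^*\|^2\le f(x)^{1/2}+f(x)$ for all $x\in\mathbb R^n$.*

*Proof.* Put $y^*=F(x^*)$. The pairs $(x_+,y_+)$ and $(x_-+x^*,\,y_-+y^*)$ split $(x-x^*,y-y^*)$. Hence
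$$\rho\|x-x^*\|^2\le\langle x_+,y_+\rangle+\|x_-\|\|y_-\|+\|x_-\|\|y^*\|+\|x^*\|\|y_-\|.$$
Now apply (13). □

By Lemma 3.1(a), strong monotonicity implies (14), and on the orthant (14) is the uniform P-property. The bound differs from [1, Prop. 4.1] by the term $f(x)$, which matters only where $f(x)>1$.

**Proposition 4.2.** *Suppose that $F$ has the $P_*(\kappa)$-property and the SOCCP is strictly feasible. Then every level set $\{x\mid f(x)\le c\}$ is bounded.*

*Proof.* Let $\hat x$ be strictly feasible and $\hat y=F(\hat x)$. Apply (8) to the pairs $(x_+,y_+)$ and $(x_-+\hat x,\,y_-+\hat y)$. Dropping nonnegative terms on the left gives
$$\langle x_+,\hat y\rangle\le(1+4\kappa)\big(\langle x_+,y_+\rangle+\langle x_-+\hat x,\,y_-+\hat y\rangle\big).$$
By (13), both $x_-$ and the right side are bounded on a level set. Since $\hat y$ is interior, $x_+$ is bounded there too. □

The Jordan product in (3) cannot be replaced here by the inner product. On $\mathbb R^2_+$, the mapping $F(x)=(1-2x_2,\,x_1)$ has the $P_*(1/4)$-property, and $(1,\frac14)$ is strictly feasible. Along $x=(t,1)$ with $t\to\infty$, the gap is zero and $\psi_{\rm FB}$ stays bounded. So the Yamashita–Fukushima function, which (3) modifies (see [1]), has an unbounded level set.

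The same inequality gives existence on every proper cone. For the orthant this is known; see [24].

**Proposition 4.3.** *Let $\mathcal K$ be a proper cone, and let $F$ be continuous with the $P_*(\kappa)$-property. If (1) is strictly feasible, then its solution set is nonempty and compact.*

*Proof.* Let $\hat x$ be strictly feasible, put $\hat y=F(\hat x)$, and fix $R>(1+4\kappa)\langle\hat x,\hat y\rangle$. By Brouwer's theorem, the variational inequality for $F$ on the compact convex set $\{x\in\mathcal K\mid\langle x,\hat y\rangle\le R\}$ has a solution $x$. There is a Lagrange multiplier $t\ge0$ such that
$$y:=F(x)+t\hat y\in\mathcal K^*,\qquad\langle x,y\rangle=0,\qquad t(R-\langle x,\hat y\rangle)=0.$$
Applying (8) to $(x,y)$ and $(\hat x,(1+t)\hat y)$ gives $\langle x,\hat y\rangle\le(1+4\kappa)\langle\hat x,\hat y\rangle<R$. Thus $t=0$ and $x$ solves (1). The same estimate holds for every solution, so the closed solution set is bounded. □

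## 5 Descent methods

We now solve LCP$(M,q)$ by descent on the potential function of Tanabe, Todd and Ye. For strictly feasible $x$ and $\beta>0$, it is
$$\Phi_\beta(x):=\beta\log g(x)+\delta(x,Mx+q).$$
Fix a strictly feasible $x^0$, and put $g_0=g(x^0)$ and $\delta_0=\delta(x^0,Mx^0+q)$. Let $0<\varepsilon<g_0$. By Lemma 2.1(c), $g(x)\le\varepsilon$ holds once $\Phi_\beta$ has decreased by
$$\delta_0+\beta\log(g_0/\varepsilon). \tag{15}$$

For a symmetric cone of rank $r$ we take $B=-\log\det$ and $\beta=\sqrt r$. The direction below, and the pattern of its analysis, come from [12, 10] for the orthant and from [17, 6] for symmetric cones. Prop. 3.2 supplies the estimate needed in the nonmonotone case.

**Algorithm 5.1.** At a strictly feasible $x$, with $y=Mx+q$, proceed as follows.

1. Compute the Nesterov–Todd scaling $G$ and $z=G^{-1}x=Gy$. Put $\lambda=\lambda_{\min}(z)$ and $h=\frac{r+\sqrt r}{\|z\|^2}z-z^{-1}$.
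2. Solve $(I+M_G)d=-\lambda h/\|h\|$.
3. Replace $x$ by $x+tGd$, where $t$ is the first of $1,\frac12,\frac14,\dots$ for which this point is strictly feasible and $\Phi_{\sqrt r}$ decreases by at least $2t/5$.

**Proposition 5.1.** *Let $\mathcal K$ be a symmetric cone of rank $r$, and let $M$ have the $P_*(\kappa)$-property. From any strictly feasible $x^0$, Algorithm 5.1 is well defined and finds a strictly feasible $x$ with $g(x)\le\varepsilon$ within*
$$\Big\lceil25(1+\kappa)\big(\delta_0+\sqrt r\log(g_0/\varepsilon)\big)\Big\rceil$$
*iterations.*

*Proof.* Put $\mu=\|z\|^2/r$ and $\omega=\lambda^2/\mu\in(0,1]$. The vector $h$ is the sum of the orthogonal vectors $z/\mu-z^{-1}$ and $z/(\sqrt r\,\mu)$. The first of these has the eigenvalue $\lambda/\mu-1/\lambda$. Therefore
$$\lambda^2\|h\|^2\ge(\omega-1)^2+\omega\ge\tfrac34 .$$
In particular $h\ne0$. By Prop. 3.2, Step 2 has a unique solution, and $d':=M_Gd$ satisfies
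$$\|d\|^2+\|d'\|^2\le(1+2\kappa)\lambda^2,\qquad\langle d,d'\rangle\le\tfrac14\|d+d'\|^2=\tfrac14\lambda^2 .$$

Let $0<t\le1/(5(1+\kappa))$. In the scaled variables the new pair is $(z+td,\,z+td')$, and scaling does not change the potential. By Lemma 2.2(b), both $\|td\|_z$ and $\|td'\|_z$ are at most $\frac12$. So the new point is strictly feasible. Lemma 2.1(b) and the inequality $\log(1+\xi)\le\xi$ bound the change of the potential by
$$\begin{aligned}
&t\langle h,d+d'\rangle+t^2\,\frac{r+\sqrt r}{\|z\|^2}\langle d,d'\rangle+t^2\,\frac{\|d\|^2+\|d'\|^2}{\lambda^2}\\
&\qquad\le-\tfrac{\sqrt3}2\,t+\big(\tfrac12+1+2\kappa\big)t^2\le-\tfrac25\,t .
\end{aligned}$$
Hence Step 3 accepts some $t\ge1/(10(1+\kappa))$, and the potential decreases by at least $1/(25(1+\kappa))$. The bound follows from (15). □

A general cone has no Nesterov–Todd scaling. We use instead a larger $\beta$ and a gradient step in the barrier metric, as was done on the orthant in [11, 22].

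**Algorithm 5.2.** Put $\beta=4(1+4\kappa)\vartheta$. At a strictly feasible $x$, with $y=Mx+q$, compute
$$H=\nabla^2B(x)+M^T\nabla^2B_*(y)M,\qquad k=H^{-1}\nabla\Phi_\beta(x),\qquad\ell=\langle Hk,k\rangle^{1/2},$$
and replace $x$ by $x-k/(2\beta\ell)$.

**Proposition 5.2.** *Let $\mathcal K$ be any proper cone, with barriers $B,B_*$ as in Sec. 2. Suppose that $M^T$ has the $P_*(\kappa)$-property. From any strictly feasible $x^0$, Algorithm 5.2 is well defined and finds a strictly feasible $x$ with $g(x)\le\varepsilon$ within*
$$\Big\lceil16(1+4\kappa)\vartheta\,\delta_0+64(1+4\kappa)^2\vartheta^2\log(g_0/\varepsilon)\Big\rceil$$
*iterations.*

*Proof.* Write $g=g(x)$, and note that $\ell^2=\|k\|_x^2+\|Mk\|_y^2$. We first show that $\ell>1$. Suppose that $\ell\le1$, and put
$$b=\frac g{\beta+\vartheta}\big(-\nabla B(x)+\nabla^2B(x)k\big),\qquad a=\frac g{\beta+\vartheta}\big(-\nabla B_*(y)+\nabla^2B_*(y)Mk\big).$$
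By Lemma 2.1(a), $b\in\mathcal K^*$ and $a\in\mathcal K$. The same lemma gives $\langle x,-\nabla B(x)-\nabla^2B(x)k\rangle\ge0$, that is, $\langle x,\nabla^2B(x)k\rangle\le\vartheta$. Hence $\langle x,b\rangle\le2\vartheta g/(\beta+\vartheta)$, and the same bound holds for $\langle a,y\rangle$. Since
$$Hk=\nabla\Phi_\beta(x)=\frac{\beta+\vartheta}g\nabla g(x)+\nabla B(x)+M^T\nabla B_*(y),$$
we have $\nabla g(x)=b+M^Ta$. Lemma 3.2 now gives $g\le\beta g/(\beta+\vartheta)$, which is impossible because $g>0$.

Next put $d=-k/\ell$, so that $\|d\|_x^2+\|Md\|_y^2=1$. If $\|u\|_x\le1$ and $\|v\|_y\le1$, then
$$0\le\langle x+u,y-v\rangle+\langle x-u,y+v\rangle=2g-2\langle u,v\rangle.$$
By homogeneity, $\langle d,Md\rangle\le\|d\|_x\|Md\|_y\,g\le g/2$.

Let $t=1/(2\beta)$. Lemma 2.1(b) shows that $x+td$ is strictly feasible. As in the previous proof,
$$\Phi_\beta(x+td)-\Phi_\beta(x)\le-t\ell+t^2\Big(\frac{\beta+\vartheta}2+1\Big)\le-t+\beta t^2=-\frac1{4\beta},$$
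where we used $\beta\ge4\vartheta\ge4$. The bound follows from (15). □

## 6 Transformations with finite handicap

We now show that the class is substantially larger than the monotone one. Recall that $M$ is *globally uniquely solvable* (GUS) if LCP$(M,q)$ has exactly one solution for every $q$.

**Proposition 6.1.** *Let $\mathcal K$ be any proper cone.*

*(a) Let $a,b\in\operatorname{int}\mathcal K^*$ satisfy $a-b\in\mathcal K^*$ and $(1+4\kappa)b-a\in\mathcal K^*$. Then $M=ab^T$ and $M^T$ have the $P_*(\kappa)$-property. If $n\ge2$ and $\kappa>0$, this $M$ can be chosen nonmonotone.*

*(b) If $M$ is GUS and the solution $S(q)$ is a Lipschitz function of $q$, then $\hat\kappa(M)<\infty$.*

*Proof.* (a) Consider a splitting of $(u,v)$ with $v=\langle b,u\rangle a$. After interchanging the two pairs if necessary, $\langle b,u\rangle\ge0$. Then
$$\langle a,x'\rangle\le(1+4\kappa)\langle b,x'\rangle\le(1+4\kappa)\langle b,x\rangle\le(1+4\kappa)\langle a,x\rangle.$$
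Hence $-\langle u,v\rangle\le4\kappa\langle x,v\rangle\le4\kappa\langle x,y\rangle$, because $y-v=y'\in\mathcal K^*$. This proves (6) for $M$.

The pair $((1+4\kappa)b,\,a)$ satisfies the same hypotheses, and (6) is preserved by positive multiples. This proves (6) for $M^T$. For the last assertion, take $a$ near $(1+2\kappa)b$ but not parallel to $b$.

(b) Let $x$ be feasible and $y=Mx+q$. Let $\tilde x$ be the projection of $x-y$ onto $\mathcal K$, and put $w=x-\tilde x$ and $\tilde y=y-w$. By Moreau's decomposition, $\tilde y\in\mathcal K^*$ and $\langle\tilde x,\tilde y\rangle=0$. Thus
$$\tilde x=S(q+Mw-w),\qquad\|w\|^2=\langle x-\tilde x,y-\tilde y\rangle\le g(x).$$
It follows that $\|x-S(q)\|^2\le c\,g(x)$, with $c$ independent of $q$. For two feasible points with difference $u$, we obtain $-\langle u,Mu\rangle\le2c\|M\|(g(x)+g(x'))$. □

On the orthant, every GUS matrix has finite handicap [10]. The same is true on one second-order cone, with no Lipschitz assumption.

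**Proposition 6.2.** *Every GUS linear transformation $M$ over $\mathcal K^n$, $n\ge2$, has finite handicap.*

*Proof.* Consider the quadratic forms $s(u)=\langle u,Mu\rangle$, $a(u)=[u,u]$ and $b(u)=[Mu,Mu]$. We first prove the following claim.

$(*)$ *No $u\ne0$ satisfies $s\le0$ and $ab\ge0$ together with one of the conditions $ab<s^2$ or $Mu\in\mathbb R\,Ju$.*

For such a $u$, the vectors $u$ and $JMu$ would lie in a plane on which $[\cdot,\cdot]$ is indefinite. Under the first condition this holds because their Gram determinant $ab-s^2$ is negative. Under the second, take a plane containing $u$ and $(1,0,\dots,0)$.

The plane has a basis $k_1,k_2\in\mathcal K^n$ with $[k_i,k_i]=0$ and $[k_1,k_2]=1$. Write
$$u=\xi_1k_1+\xi_2k_2,\qquad Mu=\eta_1Jk_2+\eta_2Jk_1 .$$
Then $s=\xi_1\eta_1+\xi_2\eta_2$ and $ab=4\xi_1\eta_1\xi_2\eta_2$, so $\xi_i\eta_i\le0$ for $i=1,2$. Define $x$ and $y$ by replacing the coefficients of $u$ and $Mu$ with their positive parts. Then both $x$ and $x-u$ solve LCP$(M,y-Mx)$. This contradicts GUS and proves $(*)$.

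By $(*)$, $M$ is nonsingular, so $a$ and $b$ are indefinite. Also, at each point of $N:=\{u\mid s(u)<0\}$, either $ab<0$ or $ab\ge s^2$. In particular $s\ge0$ wherever $a=0$ or $b=0$. Lemma 2.4(a) gives $\gamma_1,\gamma_2$ with $s+\gamma_1a\ge0$ and $s+\gamma_2b\ge0$ everywhere. We may assume that $N\ne\emptyset$. Then $\gamma_1\gamma_2\ne0$ and
$$\gamma_1a\ge|s|,\qquad\gamma_2b\ge|s|\qquad\text{on }N. \tag{16}$$
Since $\sigma=\frac12(\nu+s)$, it suffices to show that $\inf_N\nu(u,Mu)/|s(u)|>1$.

Case (1): $\gamma_1\gamma_2<0$. By (12) and (16), $\nu^2\ge s^2-ab\ge(1+|\gamma_1\gamma_2|^{-1})s^2$ on $N$.

Case (2): $\gamma_1\gamma_2>0$. Now $\nu^2\ge ab\ge s^2$ on $N$. Suppose that $ab/s^2\to1$ along a sequence of unit vectors in $N$ converging to $u$. By (16), the ratios $|a/s|$ and $|b/s|$ are bounded away from zero along this sequence. Their product converges, so both are also bounded above.

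If $s(u)=0$, it follows that $a(u)=b(u)=0$. Then $[\cdot,\cdot]$ vanishes on the span of $u$ and $JMu$, which must therefore be a line. This contradicts $(*)$.

If $s(u)<0$, then $u$ is a local minimizer of $ab-s^2$ with value zero. Put $t=s(u)/a(u)$, so that $b(u)=t^2a(u)$. The vanishing of the gradient at $u$ reads
$$(M^T-tJ)z=0,\qquad\text{where }z:=JMu-tu .$$
Here $z\ne0$ by $(*)$. Moreover $a(z)=b(u)-2ts(u)+t^2a(u)=0$, and so $s(z)=t\,a(z)=0$. Thus $z$ minimizes the nonnegative form $s+\gamma_1a$, which gives $(M+M^T+2\gamma_1J)z=0$. Hence $Mz\in\mathbb R\,Jz$, again contradicting $(*)$. □

Our next example is the transformation $T_A(X):=AXA^T$ on $\mathcal S^r$. It is known to be GUS exactly when $A$ or $-A$ is positive definite, where $A$ need not be symmetric [7]. We determine $1+4\hat\kappa(T_A)$ up to a factor independent of $r$.

**Proposition 6.3.** *Let $A=S+N$, with $S$ symmetric positive definite and $N$ skew-symmetric. Put $\tau=\max\{1,\|S^{-1/2}NS^{-1/2}\|\}$. Then, over $\mathcal S^r_+$,*
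$$\tau^2\le1+4\hat\kappa(T_A)\le6\tau^2 .$$

*Proof.* Write $\tau=\tan\phi$ with $\pi/4\le\phi<\pi/2$. Then $W(A)$ lies in the sector $|\arg z|\le\phi$. Let $z\in W(A)$ and $\xi\in\mathbb C^r$, and put $E=\|\xi\|^2+\|zA\xi\|^2$. Since $\cos2\phi\le0$,
$$2\operatorname{Re}(z\,\xi^*A\xi)\ge2\cos(2\phi)\,|z\,\xi^*A\xi|\ge E\cos2\phi .$$
Therefore $\|\xi+zA\xi\|^2\ge(1+\cos2\phi)E$ and $\|\xi-zA\xi\|^2\le(1-\cos2\phi)E$. So $C(z)=(I-zA)(I+zA)^{-1}$ has no poles in $W(A)$ and has norm at most $\tau$ there. Lemma 2.4(b) yields
$$\|(I-A\otimes A)(I+A\otimes A)^{-1}\|\le(1+\sqrt2)\tau .$$
The same bound holds for $T_A$, which is the restriction of $A\otimes A$ to $\mathcal S^r$. By Lemma 2.2(d), every scaling of $T_A$ has the form $T_{R^TAR}$, and $R^TAR$ has the same $\tau$. Prop. 3.2(c) now gives the upper bound.

For the lower bound we may assume that $\tau>1$. A congruence makes $A$ block diagonal, with one block equal to a plane rotation through $\phi$. Then $T_A$ rotates the traceless symmetric matrices supported on that block through $2\ph$$i$. Hence $(I-T_A)(I+T_A)^{-1}$ has an eigenvalue of modulus $\tan\phi$, and Prop. 3.2(c) applies. □

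Thus $T_A$ is nonmonotone whenever $\tau>1$, so it has no Cartesian $P_*(\kappa)$-property. Nevertheless, from a strictly feasible start, Algorithm 5.1 needs only $O(\tau^2(\delta_0+\sqrt r\log(g_0/\varepsilon)))$ iterations.

On the orthant, Väliaho [19] proved that the handicap is finite as soon as $M$ is sufficient, that is, as soon as $M$ and $M^T$ have convex solution sets for all $q$. This fails already on $\mathcal S^2_+\cong\mathcal K^3$.

**Example 6.1.** Let $A=\begin{pmatrix}1&1\\-1&0\end{pmatrix}$, $U=\begin{pmatrix}a&b\\b&c\end{pmatrix}$ and $V=T_A(U)$. Then
$$\langle U,V\rangle=a^2+2\det U,\qquad\det(UV)=(\det U)^2.$$
By Prop. 3.3(a), we have $\sigma(U,V)=0>\langle U,V\rangle$ exactly when $a=0$ and $b\ne0$. In particular $\hat\kappa(T_A)=\infty$. For such $U$, the matrix $UV=b^2\begin{pmatrix}-1&0\\2&-1\end{pmatrix}$ is not diagonalizable.

Now let $(X,Y)$ and $(X',Y')$ be solution pairs for the same $q$, with difference $(U,V)$. Then $\sigma(U,V)=0$. Suppose that $\langle U,V\rangle<0$. Then $U$ and $V$ are indefinite, so $X,Y,X',Y'$ are nonzero and, by complementarity, have rank one. The ranges of $X$ and $X'$ are then two distinct eigenlines of $UV=-XY'-X'Y$, a contradiction. Hence $\langle U,V\rangle=0$, and (7) shows that the segment between the two solutions consists of solutions.

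The same holds for the transpose $T_{A^T}$, since $A^T=RAR$ with $R=\mathrm{diag}(1,-1)$.

## 7 Concluding Remarks

The function $\sigma$ carries the $P_*(\kappa)$-property to every proper cone. On symmetric cones, the resulting class of linear transformations is exactly the one that satisfies the classical estimate for Newton directions, and strictly feasible problems in it obey the classical iteration bound. For the SOCCP, the same property replaces monotonicity in the level set theorem of [1]. Our algorithms treat linear problems and decrease a potential function; we make no claim about descent on (3) itself.

Two questions remain open. On a cone that is not symmetric, we do not know whether $\hat\kappa(M)<\infty$ implies $\hat\kappa(M^T)<\infty$. We also do not know whether Prop. 6.2 extends to all irreducible symmetric cones.
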